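# SINGULAR SOLUTIONS IN PARETO OPTIMIZATION; MINIMA WHICH ESCAPE ALL WEIGHTED SUMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The regularity of Pareto minima is studied for finitely many integrals $\int g_j(t,x,x')\,dt$, where $x$ is real valued and the $g_j$ are smooth, superlinear in $x'$, and have positive second derivative in $x'$. Outside a closed null set of times, at which its derivative is infinite, a Pareto minimum is shown to be smooth and locally to minimize a weighted sum of the integrals. At the exceptional times this can fail completely. Three integrands, uniformly as close to $x'^2$ as desired, are constructed for which every minimizer of every weighted sum is smooth, whatever the end points, while through every point of the plane there passes a Pareto minimum with infinite derivative at that point. One pair of end points suffices for all points of a prescribed compact set. For two integrals, the singular points of the minimizers of the weighted sums can themselves fill the plane. The first example is extended to every closed pointed cone of dimension at least three in a Banach space.

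**1. Introduction.** Cesari and Suryanarayana [5] proved the existence of Pareto minima for Lagrange problems whose cost lies in an ordered Banach space. Their Theorem 8.3 is the counterpart, for finitely many integrals, of Tonelli's existence theorem. The minimum is found by minimizing a weighted sum, and they observe [5, Remarks 4.10, 4.11] that weighted sums may miss some Pareto points. Related existence theorems are due to Olech [10] and to Avgerinos and Papageorgiou [1].

Like Tonelli's theorem, these results give trajectories which are only absolutely continuous. We ask where a Pareto minimum can have an infinite derivative, and whether this can be decided by examining the weighted sums.

For one integral much is known. Tonelli proved that a minimizer is smooth outside a closed null set. Ball and Mizel [2] showed that this set need not be empty, and Davie [8] that it can be any closed null set. The points of the $tx$-plane at which some minimizer, for some end points, has infinite derivative form the universal singular set. It is of first category by Ball and Nadirashvili [3], and of measure zero by Sychëv [12]. Csörnyei, Kirchheim, O'Neil, Preiss and Winter [7] proved that it meets every absolutely continuous graph in a set of length zero. They and Gratwick [9] showed that it can contain any prescribed purely unrectifiable set which is compact or $F_\sigma$, respectively.

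We first extend Tonelli's partial regularity to all Pareto minima, and show that near each regular time a Pareto minimum minimizes a weighted sum (Theorem 3.2). One might then expect that regularity for all weighted sums implies regularity for all Pareto minima, or at least that the singular points of Pareto minima form a small set. Both expectations are false.

For two integrals, the singular points of the minimizers of weighted sums can cover the plane (Theorem 6.1). Our main result, Theorem 7.3, gives three integrals for which *no weighted sum has a singular minimizer, and yet every point of the plane is a singular point of a Pareto minimum*. The integrands are smooth, uniformly convex and of quadratic growth. Theorem 7.4 gives the corresponding statement for cones in Banach spaces.

Making prescribed steep curves cheap is the device of [2] and [8]. The additional ideas here are to let the weight select one curve from a family which covers the plane, and to let two different weighted sums penalize departures from this curve at alternate scales.

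**2. Notations.** A function $g\in C^\infty(\mathbb R^3)$ is a *regular integrand* if $g_{uu}>0$ and $g(t,x,u)\ge\Psi(|u|)$, where $\Psi$ is continuous and $\Psi(r)/r\to\infty$ as $r\to\infty$. Given regular integrands $g_1,\dots,g_N$, put

$$I_j[x]=\int_{t_1}^{t_2} g_j(t,x(t),x'(t))\,dt,\qquad I=(I_1,\dots,I_N).$$

All trajectories are real valued and absolutely continuous, and they are compared only with trajectories having the same end points. A trajectory $x$ with $I[x]$ finite is a *Pareto minimum* if no $y$ satisfies $I_j[y]\le I_j[x]$ for all $j$, with strict inequality for some $j$. The restriction of a Pareto minimum to a subinterval is again a Pareto minimum.

A *weighted sum* is $\lambda\cdot I$, with $\lambda$ in the simplex $\Sigma=\{\lambda_j\ge0,\ \sum\lambda_j=1\}$. Zero weights are allowed. We say that $x$ is *singular* at $(t,x(t))$ if $x'(t)=\pm\infty$. We abbreviate $\int L(t,y,y')\,dt$ to $\int L[y]$.

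We use Tonelli's theorem in the following form [2, Theorem 2.7]. The derivative of a minimizer for one regular integrand is continuous with values in $[-\infty,\infty]$. Where the derivative is finite, the minimizer is smooth and satisfies the Euler equation.

**3. A preliminary lemma; partial regularity.** The first half of the next proof is the classical theory in the small (see [4], [6]). The conclusion is in the spirit of Polyak's local convexity principle [11].

**LEMMA 3.1.** *Given regular integrands and $M>0$, there is $\delta>0$ with the following property. Suppose $|s|,|\xi|\le M$, $0<s'-s\le\delta$ and $|\xi'-\xi|\le M(s'-s)$. Then every Pareto minimum joining $(s,\xi)$ to $(s',\xi')$ is smooth and is the unique minimizer of some weighted sum.*

**PROOF.** Let $X$ solve the Euler equation of $\lambda\cdot I$ with $X(s)=z$, $X'(s)=v$, where $|z-\xi|\le2$ and $|v|\le M+1$. For small $\delta$, uniformly in all these data, $X$ exists on $[s,s+\delta]$ and

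$$|X'-v|\le\tfrac12,\qquad \partial X/\partial z\ge\tfrac12,\qquad \partial X'/\partial v\ge\tfrac12 .$$

Hence exactly one $v=v(\lambda)$ gives a solution $x_\lambda$ with the required end points, and $I[x_\lambda]$ is continuous in $\lambda$.

Varying $z$ embeds $x_\lambda$ in a field of extremals covering $[s,s']\times[\xi-1,\xi+1]$. By the Weierstrass formula, $x_\lambda$ is the unique minimizer in this rectangle. Since $g_j\ge|u|-\text{const}$, a trajectory of no greater weighted cost has total variation $O(\delta)$, and so stays in the rectangle. Thus $x_\lambda$ is the unique minimizer of $\lambda\cdot I$.

Let $x$ be a Pareto minimum. The continuous function $\psi(\lambda)=\lambda\cdot(I[x_\lambda]-I[x])\le0$ attains its maximum on $\Sigma$ at some $\bar\lambda$. For $\lambda=(1-h)\bar\lambda+he_j$, $0<h<1$, we have

$$\psi(\bar\lambda)\ge\psi(\lambda)\ge(1-h)\psi(\bar\lambda)+h\,(I_j[x_\lambda]-I_j[x]).$$

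So $I_j[x_\lambda]-I_j[x]\le\psi(\bar\lambda)\le0$. Letting $h\to0$ gives $I_j[x_{\bar\lambda}]\le I_j[x]$ for every $j$. Pareto optimality forces equality, and uniqueness gives $x=x_{\bar\lambda}$.

**THEOREM 3.2** (Partial regularity). *Let $x$ be a Pareto minimum for regular integrands. There is a closed null set $E$ of times such that $x'=\pm\infty$ on $E$, and every other time has a neighborhood on which $x$ is smooth and minimizes a weighted sum.*

**PROOF.** Suppose that the mean slopes of $x$ are bounded on some sequence of intervals which contain $t$ and shrink to $t$. Enlarge these intervals slightly to relative neighborhoods of $t$, and apply Lemma 3.1. If there is no such sequence, the mean slopes tend to infinity in absolute value. By continuity they eventually have one sign, so $x'(t)=\pm\infty$. The times of the first kind form an open set, which has full measure since $x$ is absolutely continuous.

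**4. Gates and chains.** Fix a compact set $C\subset\mathbb R^2$, a nondegenerate closed interval $J\subset[0,1]$, and an integer $R\ge100$. Put $C_0=9R+17$.

We shall choose positive numbers $d_k,\ell_k$, $k\ge0$, with $10\ell_{k+1}=d_k-d_{k+1}$. A *gate* of level $k$ and position $(\tau,h)$ is a pair of segments of slope $k$, called its *lower* and *upper tracks*:

$$\{x-kt=h,\ \tau\le t\le\tau+9\ell_k\},\qquad \{x-kt=h+d_k,\ \tau+\ell_k\le t\le\tau+10\ell_k\}.$$

Its *entry interval* is $[\tau,\tau+\ell_k]$, and its *exit interval* is $[\tau+9\ell_k,\tau+10\ell_k]$. Its *core* is

$$\{d_k/4\le x-kt-h\le3d_k/4,\quad \tau+2\ell_k\le t\le\tau+8\ell_k\}.$$

Its *children* will be certain gates of level $k+1$, with positions

$$(\tau',\,h-\tau'),\qquad \tau+2\ell_k-d_k\le\tau'\le\tau+8\ell_k. \tag{4.1}$$

Thus the lower track of a child begins on the lower track of the parent, and the upper track of the child ends on the upper track of the parent.

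Each gate $\nu$ will carry a nondegenerate closed interval $J_\nu\subset J$ with center $a_\nu$. For $0\le a\le1$ put

$$c_\nu(a)=1+(2aa_\nu-a_\nu^2)/100\in[0.99,\,1.01].$$

This function is affine in $a$.

**LEMMA 4.1.** *There are finite families of gates of levels $k=0,1,\dots$, and numbers $\mu_k,\theta_k\in(0,\frac13]$, with the following properties.*

(i) *The tracks of one level lie on distinct lines. No three tracks, of whatever levels, have a common point.*

(ii) *There is one gate of level $0$, and its core contains $C$. For $k\ge1$ the cores of level $k$ cover the disc of radius $k$ about the origin. The core of each gate $\nu$ is covered by the cores of its children $\nu'$, and $J_{\nu'}\subset J_\nu$.*

(iii) *The children of each gate of level $k$ are divided into classes. The $h$-coordinates of two members of one class differ by at least $5d_{k+1}/\theta_k$.*

(iv) *If $\nu\ne\tilde\nu$ have level $k$ and $a\in J_\nu$, then $c_\nu(a)-c_{\tilde\nu}(a)\ge\theta_k$. If $\nu$ is a child and $\tilde\nu$ is outside its class, this difference is at least $\mu_k$.*

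(v) *$d_k\le\mu_k\ell_k/100$ and $C_0d_{k+1}\le\frac12\min(d_k,\theta_k\ell_k)$.*

**PROOF.** At level $0$ take $d_0$ large, $\ell_0=300d_0$, $\mu_0=\theta_0=\frac13$ and $J_\nu=J$. Suppose that level $k$ has been constructed. The order of the next choices is essential: $\mu_{k+1}$ precedes $d_{k+1}$, and $\theta_{k+1}$ follows it.

Fix an integer $M\ge13/\theta_k$. The intervals $J_\nu$ of level $k$ are disjoint by (iv). In each of them choose $M$ disjoint nondegenerate closed intervals, one for each future class. Choose one further such interval in $J$, disjoint from all these. Let $\Delta$ be the least distance between the chosen intervals, and put $\mu_{k+1}=\Delta^2/200$. Then take $d_{k+1}$ small enough for (v).

For a gate with position $(\tau,h)$, take as children the gates (4.1) with $\tau'=\tau_*+\frac25id_{k+1}$, $i$ an integer. The classes are the residues of $i$ modulo $M$. This gives (iii).

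Let $(t,x)$ lie in the core of the parent. For some $i$ the number $w=x-(k+1)t-(h-\tau')$ lies in $[d_{k+1}/4,3d_{k+1}/4]$. Then

$$t-\tau'=(x-kt-h)-w\in[d_k/4-d_{k+1},\,3d_k/4]\subset[2\ell_{k+1},8\ell_{k+1}].$$

So $\tau'$ satisfies (4.1), and $(t,x)$ is in the core of this child.

Add finitely many gates of level $k+1$, without parents, such that the interiors of their cores cover the disc of radius $k+1$. Choose the offsets $\tau_*$ successively outside countable sets, and move the added gates slightly. In this way the new lines are made distinct, and they avoid the finitely many intersection points of earlier tracks. This gives (i).

Finally choose distinct points $a_\nu$ in the interiors of the class intervals, using the further interval for the added gates. Take each $J_\nu$ inside the same interval, with radius at most a quarter of the least distance between these points. For $a\in J_\nu$,

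$$c_\nu(a)-c_{\tilde\nu}(a)=\frac{(a-a_{\tilde\nu})^2-(a-a_\nu)^2}{100}\ge\frac{(a_\nu-a_{\tilde\nu})^2}{200}.$$

Let $\theta_{k+1}$ be the least of these lower bounds. Then (iv) holds, and the lemma is proved.

By (ii), every point $P=(t_P,x_P)$ has a *chain*. This is a sequence of gates $\nu_k$, $k\ge k_0$, each a child of the preceding one, whose cores all contain $P$. For $P\in C$ we take $k_0=0$. With the chain we fix a number $a\in\bigcap_kJ_{\nu_k}$.

Let $(\tau_k,h_k)$ be the position of $\nu_k$, and put

$$\tau_k^+=\tau_k+10\ell_k,\qquad E_k=[\tau_k,\tau_{k+1}]\cup[\tau_{k+1}^+,\tau_k^+].$$

Both intervals of $E_k$ have length at least $\ell_k$. The *polygon* $\Gamma$ of the chain follows the lower track of $\nu_k$ on the first interval and the upper track on the second, and $\Gamma(t_P)=x_P$. It is continuous, since $k\ell_k\to0$. Its end points depend only on $\nu_{k_0}$.

**5. Tracking lemmas.** Fix a smooth function $\zeta:\mathbb R\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]$, supported in $(-1,1)$, with $|\zeta'|\le3$. For a track $T=\{x-mt=h,\ t\in[t',t'']\}$ and $\eta\ge0$, let

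$$V(T,\eta)=\{(t,x):\ \operatorname{dist}(t,[t',t''])\le\eta,\ |x-mt-h|\le\eta\}.$$

For $\eta>0$ choose a smooth $\chi_{T,\eta}$ with values in $[0,1]$, equal to $1$ on $V(T,\eta/2)$, supported in $V(T,\eta)$, and with $|\partial_x\chi_{T,\eta}|\le3/\eta$. Write $c_T=c_\nu$ for the tracks of $\nu$.

Let the widths $\eta_m>0$ be so small that the sets $V(T,\eta_m)$ of each level $m$ are disjoint. They will be restricted further below. Define

$$L_a(t,x,u)=u^2-\sum_{m\ge0}\ \sum_{T\text{ of level }m}c_T(a)\,\chi_{T,\eta_m}(t,x)\,\zeta\!\left(\frac{u-m}{R}\right). \tag{5.1}$$

We call the subtracted terms *discounts*. At most $2R$ of them are nonzero at any point. So $L_a$ is smooth and affine in $a$, and

$$u^2-3R\le L_a\le u^2,\qquad |\partial_u^2L_a-2|\le3\|\zeta''\|_\infty/R. \tag{5.2}$$

Fix a chain and a level $k\ge k_0$. Write $c_j=c_{\nu_j}(a)$, and put

$$p=1+c_k-c_{k+1},\qquad \kappa=2-c_k+2c_{k+1}-c_{k+2},\qquad \varphi(v)=v^2-\tfrac12(|v|-3)_+^2 .$$

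Here $1.96\le\kappa\le2.04$, and $\varphi$ is convex with quadratic growth. For a trajectory $y$ put $v=y'-k$ and

$$\Phi_\eta[y]=\int\Big(\varphi(v)-pv+c_k-\sum_Tc_T(a)\,1_{V(T,\eta)}(t,y)\Big)\,dt.$$

In this sum, and in the next proof, only tracks whose levels differ from $k$ by at most $2R$ are considered.

We say that $y$ *crosses* a gate within $\sigma$ if it is within vertical distance $\sigma$ of the lower track at some entry time, and of the upper track at some exit time.

**LEMMA 5.1.** *For every $k$ and $\rho>0$ there is $\varepsilon>0$ such that the following hold for every chain with $k_0\le k$.*

(a) *Let $y$ be defined on $[s,s']$ and cross $\nu_k$ within $d_{k+2}$ at the times $s,s'$. If $\Phi_\varepsilon[y]\le\kappa d_{k+1}+C_0d_{k+2}$, then $y$ crosses $\nu_{k+1}$ within $\rho$.*

(b) *Let $y$ be defined between an entry time of $\nu_k$ and an entry time of $\nu_{k+1}$, or between exit times of these gates. If $|y-\Gamma|\le\varepsilon$ at both ends and $\Phi_\varepsilon[y]\le\varepsilon$, then $|y-\Gamma|\le\rho$ throughout.*

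**PROOF.** It suffices to prove both statements with $\varepsilon=\rho=0$. Indeed, suppose that there are counterexamples $y_n$ with $\varepsilon=1/n$. We may assume that $\nu_k,\nu_{k+1},\nu_{k+2}$ are fixed, and that the numbers $a$ and the end times converge. The derivatives $y_n'$ are bounded in $L^2$. After extension with slope $k$ to a common interval, a subsequence converges uniformly and weakly in $W^{1,2}$ to some $y$. We have

$$\limsup 1_{V(T,1/n)}(t,y_n(t))\le1_T(t,y(t)).$$

Fatou's lemma and the convexity of $\varphi$ give $\Phi_0[y]\le\liminf\Phi_{1/n}[y_n]$. The statements with $\varepsilon=\rho=0$, applied to $y$, then give a contradiction.

Let $e$ be the integrand of $\Phi_0[y]$, and put $r=e-\kappa(v-1)_+$. Off the tracks we have

$$r\ge\tfrac13\,\big(1+(1-v)_+\big). \tag{5.3}$$

For $|v|\le3$ this follows by minimizing two quadratics, using $|p-1|\le0.02$, $c_k\ge0.99$, $p+\kappa\le3.02$ and $c_k+\kappa\ge2.97$. It extends to $|v|>3$ because $|\varphi'|\ge6$ there.

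At almost every time at which $y$ is on a track $T$ of level $k+j$, it is on no other track and $v=j$. Then $e=\varphi(j)-pj+c_k-c_T(a)$. Hence

$$r=c_{k+j}-c_T(a)\ \ (j=0,1,2),\qquad r>0\ \ (j\ge3),\qquad r\ge\tfrac13(1-j)\ \ (j<0).$$

Together with (5.3) and Lemma 4.1(iv), this shows that almost everywhere $r\ge0$ and:

1. $e\ge\theta_k|v-1|$ off the tracks of $\nu_k$;
2. $e\ge\mu_{k+1}v_+$ off the tracks of the class of $\nu_{k+1}$;
3. $r\ge\theta_{k+1}$ on the tracks of level $k+1$ which do not belong to $\nu_{k+1}$;
4. $e>0$ off the tracks of $\nu_k$ and $\nu_{k+1}$.

In case (b) we have $e=0$ almost everywhere. By (4), the graph of $y$ lies in the four tracks of $\nu_k$ and $\nu_{k+1}$. The lower tracks do not meet the upper ones. The two lower tracks meet only at time $\tau_{k+1}$, and the two upper tracks only at time $\tau_{k+1}^+$. Hence $y=\Gamma$.

In case (a), write $d,d',d''$ for $d_k,d_{k+1},d_{k+2}$, and $\ell'$ for $\ell_{k+1}$. By Lemma 4.1(v), $\int e\le3d'$. Put $Y=y-kt-h_k$. There is a subinterval $H$ on which $Y$ passes from $d'$ to $d-d'$ and stays between these values. On $H$ the trajectory is off the tracks of $\nu_k$. Let $G$ be the set of times in $H$ at which it is on a track of the class of $\nu_{k+1}$.

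By (1), the oscillation of $y-(k+1)t$ on $H$ is at most $3d'/\theta_k$. By Lemma 4.1(iii), all times in $G$ therefore correspond to a single member $\tilde\nu$ of the class. By (2),

$$\int_{H\setminus G}v_+\,dt\le3d'/\mu_{k+1}\le0.03\,\ell'. \tag{5.4}$$

Since $Y'=v$, there are times $t'<t''$ in $G$ with $Y(t')\le\ell'/2$ and $Y(t'')\ge d-\ell'/2$.

Let $\tilde\tau$ be the initial time of $\tilde\nu$. On its lower track $Y=t-\tilde\tau\in[0,9\ell']$, and on its upper track $Y=t-\tilde\tau+d'\in[\ell'+d',d]$. Thus $y$ is on the lower track at the entry time $t'$, and on the upper track at the exit time $t''$. In particular $\int(v-1)_+\ge d'$, and so $\int r\le C_0d''$.

Since $v=1$ almost everywhere on $G$, (5.4) also gives $|G|\ge d-2d'-0.03\ell'\ge\ell'$. If $\tilde\nu\ne\nu_{k+1}$, then (3) gives $\int r\ge\theta_{k+1}\ell'>C_0d''$, a contradiction. This proves (a).

Call a Borel integrand $L$ *adapted* to a chain if

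$$u^2-9R\le L\le L_a\ \text{ everywhere},\qquad L=L_a\ \text{ when } t\in E_k,\ |u-k|\le10R.$$

In particular $L_a$ itself is adapted.

**LEMMA 5.2.** *Given a decreasing sequence $\rho_k>0$, there is a decreasing sequence $\varepsilon_k>0$ with the following property. Suppose that $\eta_m\le\varepsilon_{m+2R}$ for all $m$. Let $L$ be adapted to a chain, and let $y$ have the end points of $\Gamma$. If $\int L[y]$ exceeds its infimum by at most $\varepsilon_n$, then*

$$|y-\Gamma|\le\rho_k\quad\text{on }E_k,\qquad k_0\le k\le n.$$

**PROOF.** Let $\varepsilon_k'$ be given by Lemma 5.1 for $\rho=\rho_{k+1}$. Put

$$\sigma_k=\min(d_{k+2},\ \varepsilon_k'/9,\ \varepsilon_{k-1}'/9),$$

omitting the last entry when $k=0$. Let $\varepsilon_k''$ be given by Lemma 5.1 for $\rho=\sigma_{k+1}$. Take $\varepsilon_k$ decreasing, with $\varepsilon_k\le\min(\sigma_k,\varepsilon_k'')$.

Fix $k$ with $k_0\le k\le n$. Put $v=u-k$ and

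$$\tilde L=L-(2ku-k^2)-pv+c_k.$$

Since $\tilde L-L$ is affine in $u$, the trajectory $y$ minimizes $\int\tilde L$ up to $\varepsilon_n$ on every subinterval.

For $t\in E_k\cup E_{k+1}\cup E_{k+2}$, the function $\tilde L$ is at least the integrand of $\Phi_{\varepsilon_k}$. For $|v|\le R$ this follows from (5.1). For $|v|>R$ it follows from $\varphi(v)\le v^2-9R$. On the rest of $[\tau_k,\tau_k^+]$, which has length at most $d_{k+2}$, the same inequality holds with an error of at most $9R$.

Suppose that $y$ crosses $\nu_k$ within $\sigma_k$ at times $s_k,s_k'$. For $k=k_0$ this holds at the end times. On $[s_k,s_k']$ use the following competitor. It joins $\Gamma$ at each end in time at most $\sigma_k$, with slope $k\pm1$. In between it follows $\Gamma$, except that it passes from the lower to the upper track of $\nu_{k+2}$ by one segment of slope $k+3$, of duration $d_{k+2}$. Along this competitor:

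- $\tilde L\le4$ on the two joining pieces;
- $\tilde L\le0$ on the tracks of $\nu_k$ and $\nu_{k+1}$;
- $\tilde L\le\kappa$ on the tracks of $\nu_{k+2}$, which are used for a time at most $d_{k+1}$;
- $\tilde L\le8$ on the segment of slope $k+3$.

Therefore, on $[s_k,s_k']$,

$$\Phi_{\varepsilon_k}[y]\le\kappa d_{k+1}+8d_{k+2}+8\sigma_k+\varepsilon_n+9Rd_{k+2}\le\kappa d_{k+1}+C_0d_{k+2}.$$

As $\Phi_\eta$ decreases with $\eta$, Lemma 5.1(a) applies. So $y$ crosses $\nu_{k+1}$ within $\sigma_{k+1}$, at times $s_{k+1},s_{k+1}'$.

On $[s_k,s_{k+1}]$ compare $y$ with $\Gamma$, corrected at the ends with relative slope $\pm1$. This gives $\Phi_{\varepsilon_k}[y]\le4\sigma_k+4\sigma_{k+1}+\varepsilon_n\le\varepsilon_k'$. By Lemma 5.1(b), $|y-\Gamma|\le\rho_{k+1}$ on this interval. The same holds on $[s_{k+1}',s_k']$. Induction on $k$ completes the proof.

We now fix the widths. Put $W=200R$, and let $n_K$ be the number of tracks of level at most $K+2W$. By Lemma 4.1(i) and compactness, there is a decreasing sequence $0<\delta_K\le\ell_K$ with this property:

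(D) *A set of diameter at most $100R(K+3)n_K\delta_K$ meets at most two of the sets $V(T,\delta_K)$, where $T$ has level at most $K+2W$.*

Apply Lemma 5.2 with $\rho_k=\delta_{k+2W}/2$, and choose the widths so that also

$$\eta_m\le\min(\varepsilon_{m+2R},\ \delta_{m+3W}/2). \tag{5.5}$$

**LEMMA 5.3.** *Let $L$ be adapted to a chain of $P$, and let $\gamma$ minimize $\int L$ with the end points of $\Gamma$. Then $\gamma(t_P)=x_P$, and the mean slopes of $\gamma$ on $[\tau_k,\tau_k^+]$ tend to $+\infty$. Moreover $|\gamma'-k|\le9R$ almost everywhere on $E_k$.*

**PROOF.** By Lemma 5.2, $|\gamma-\Gamma|\le\rho_k\le\ell_k$ on $E_k$ for every $k$. The first two assertions follow.

Let $\gamma$ be differentiable at $t_0\in E_k$, and take an interval $H\subset E_k$ of length $\rho_k$ containing $t_0$. The mean slope of $\gamma$ on $H$ is within $2$ of $k$. The graph over $H$, and all its chords, lie in the parallelogram

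$$\Pi=\{t\in H,\ |x-\Gamma(t)|\le\rho_k\}.$$

By (5.5) and (D) with $K=k+2W$, at most two discounts are not identically zero on $\Pi\times[k-10R,k+10R]$.

One of the numbers $q=k+R,\ k+5R,\ k+9R$ is at distance at least $2R$ from the levels of both. On $\Pi$ we then have $L=u^2$ for $|u-q|\le R$, and $L\ge u^2-9R$ for all $u$. Hence $L\ge2qu-q^2$ on $\Pi$, with equality exactly when $u=q$. It follows that $\gamma$ is affine on every subinterval of $H$ on which its mean slope is $q$.

If $\gamma'(t_0)>q$, shrinking $H$ continuously to $t_0$ produces such a subinterval containing $t_0$. This is a contradiction, so $\gamma'(t_0)\le k+9R$. The lower bound is proved in the same way.

**6. Singular minima for two functionals.** Given $0<\epsilon<1$, we take $R$ so large that $4\|\zeta''\|_\infty/R\le\epsilon$. We shall use the change of scale

$$g(t,x,u)\longmapsto\alpha^2g(t,x/\alpha,u/\alpha),\qquad \alpha^2=\epsilon/(12R). \tag{6.1}$$

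It multiplies trajectories by $\alpha$ and $\sup|g-u^2|$ by $\alpha^2$, and it preserves the bounds on $g_{uu}$. Since $\alpha$ does not depend on $C$, we may rescale $C$ beforehand.

**THEOREM 6.1.** *Let $0<\epsilon<1$ and let $C\subset\mathbb R^2$ be compact. There are regular integrands $g_1,g_2$, with $|g_j-u^2|\le\epsilon$ and $|\partial_u^2g_j-2|\le\epsilon$, having the following property. For every $P\in\mathbb R^2$ there are end points and strictly positive weights such that every minimizer of the weighted sum passes through $P$ at an interior time, with derivative $+\infty$. The end points can be taken the same for all $P\in C$.*

**PROOF.** Take $J=[\frac19,\frac29]$, $g_1=L_1$ and $g_2=L_0$. Then $ag_1+(1-a)g_2=L_a$. Choose a chain of $P$ and its number $a$, and apply Lemma 5.3 with $L=L_a$. A minimizer cannot be smooth near $t_P$, and Tonelli's theorem gives it derivative $+\infty$ there. Finally use (5.2) and (6.1).

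**REMARK 6.1.** These minimizers exist, and they are Pareto minima of exactly the kind produced in [5]. By [3] and [12], each single weight accounts for a set of points $P$ which is null and of first category.

**7. Singular minima which escape all weighted sums.** For an integer $K\ge2W$ define

$$\beta_K=\prod_{T\text{ of level}\le K+2W}(1-\chi_{T,\delta_K}),\qquad B_K(t,x,u)=6R\,\beta_K(t,x)\,\zeta\!\left(\frac{u-K}{W}\right).$$

We call $B_K$ a *bonus*. It rewards motion away from the tracks at speeds near $K$.

A discount and a bonus are never nonzero at the same point. Indeed, their ranges of $u$ overlap only if the level $m$ of the discount satisfies $|m-K|<W+R$. In that case $\eta_m\le\delta_K/2$ by (5.5), so $\beta_K=0$ on the support of the discount.

Choose $K_1\ge2W$, and then $K_i\ge K_{i-1}+2W$ so large that

$$60R\,\ell_{K_i-2W}\le2^{-i}\,\varepsilon_{K_{i-1}+2W},\qquad i\ge2. \tag{7.1}$$

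For $0\le a\le1$ and $-1\le b\le2$ put

$$L_{a,b}=L_a-b\sum_{i\text{ odd}}B_{K_i}-(1-b)\sum_{i\text{ even}}B_{K_i}.$$

The bonuses occupy disjoint ranges of $u$. Thus $L_{a,b}$ is smooth and affine in $(a,b)$, and

$$|L_{a,b}-u^2|\le12R,\qquad|\partial_u^2L_{a,b}-2|\le4\|\zeta''\|_\infty/R\le\epsilon. \tag{7.2}$$

**LEMMA 7.1.** *For $0\le a\le1$ and $-1\le b\le2$, every minimizer of $\int L_{a,b}$, with any end points, is smooth on its closed interval of definition.*

**PROOF.** Put $S=6R\max(b,1-b)$, so that $3R\le S\le12R$. Since discounts and bonuses do not overlap,

$$L_{a,b}\ge u^2-S\quad\text{everywhere.} \tag{7.3}$$

Let $x$ be a minimizer. For $u<-R$ we have $L_{a,b}=u^2$, so $x''=0$ wherever $-\infty<x'<-R$. By continuity, $x'$ never takes the value $-\infty$.

Suppose that $x'(t_0)=+\infty$. We treat the case in which $x$ is defined to the left of $t_0$; the other case is the same. Let $q(r)$ be the mean slope on $[t_0-r,t_0]$. It is continuous and tends to $+\infty$ as $r\to0$.

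Take $K=K_i$ large, where $i$ has the parity whose coefficient in $L_{a,b}$ is $\max(b,1-b)$. Write $\delta=\delta_K$. There are $r_1>r_2>0$ with

$$q(r_1)=q_1=K+\tfrac12,\qquad q(r_2)=q_2=K+\tfrac32.$$

Compare $x$ with its chord on $[t_0-r_j,t_0]$. Along the chord, $L_{a,b}\le q_j^2-S\beta_K$. The tracks have integer slopes, so the chord spends time at most $4\delta$ in each $V(T,\delta)$. With (7.3) this gives

$$\int_{t_0-r_j}^{t_0}(x'-q_j)^2\,dt\le4S\delta\,m_j, \tag{7.4}$$

where $m_j$ is the number of sets $V(T,\delta)$, of level at most $K+2W$, which the chord meets.

For $j=1$ we use $m_1\le n_K$. Since $q_2-q_1=1$, Jensen's inequality gives $r_2\le4Sn_K\delta$. Schwarz's inequality then gives

$$|x(t)-x(t_0)|\le4(K+2)Sn_K\delta,\qquad t_0-r_2\le t\le t_0.$$

So (D) applies to the convex hull of this part of the graph, which therefore meets at most two of the sets $V(T,\delta)$. In particular $m_2\le2$, and

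$$\int_{t_0-r_2}^{t_0}(x'-q_2)^2\,dt\le8S\delta. \tag{7.5}$$

One of the numbers $w=K+60R,\ K+64R,\ K+68R$ is at distance at least $2R$ from the levels of these two tracks. Near this part of the graph, and for $w\le u\le w+1$, we have $L_{a,b}=u^2-S\beta_K$. By (D), $|\partial_x\beta_K|\le6/\delta$. The Euler equation thus gives $|x''|\le3S/\delta$ whenever $w\le x'\le w+1$.

On $[t_0-r_2,t_0]$ the derivative takes a value at most $q_2$, and also the value $+\infty$. It must traverse $[w,w+1]$, which takes time at least $\delta/(3S)$. Hence (7.5) yields $(w-q_2)^2\le24S^2\le3456R^2$. But $w-q_2>59R$ and $59^2=3481$.

This contradiction shows that $x'$ is finite everywhere. By Tonelli's theorem, $x$ is smooth.

**LEMMA 7.2.** *Let a chain of $P$ and its number $a$ be given. There is a trajectory $\gamma$ with the end points of $\Gamma$, satisfying the conclusions of Lemma 5.3, such that no $y$ satisfies both*

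$$\int L_{a,0}[y]<\int L_{a,0}[\gamma]\qquad\text{and}\qquad\int L_{a,1}[y]<\int L_{a,1}[\gamma]. \tag{7.6}$$

**PROOF.** Let $\Theta_i$ be the union of the sets $E_k$ with $k\ge k_0$ and $|k-K_i|\le2W$. Its measure is at most $10\ell_{K_i-2W}$. Put

$$L^*=L_a-\sum_i1_{\{t\notin\Theta_i\}}B_{K_i}.$$

If $t\in E_k\setminus\Theta_i$, then $B_{K_i}$ vanishes for $|u-k|\le10R$. So $L^*$ is adapted. It is measurable in $t$, continuous in $(x,u)$, convex in $u$, and at least $u^2-9R$. The direct method gives a minimizer $\gamma$ with the end points of $\Gamma$. Let $m^*$ be the minimum value.

We have $\rho_k\le\delta_{K_i}/2$ when $|k-K_i|\le2W$. Therefore Lemma 5.2 gives, for every $y$ with these end points,

$$\int L^*[y]\le m^*+\varepsilon_{K_i+2W}\quad\Longrightarrow\quad\beta_{K_i}(t,y(t))=0\ \text{ on }\Theta_i. \tag{7.7}$$

In particular $B_{K_i}$ vanishes along $\gamma$ on $\Theta_i$. Outside $\Theta_i$ it vanishes along $\gamma$ almost everywhere, by the bound on $\gamma'$ in Lemma 5.3. Thus $\gamma$ receives no bonus, and

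$$\int L_{a,0}[\gamma]=\int L_{a,1}[\gamma]=m^*.$$

Suppose that $y$ satisfies (7.6), and put $z_i=\int_{\Theta_i}B_{K_i}[y]\ge0$. The bonuses are nonnegative, so the two inequalities (7.6) imply

$$\int L^*[y]<m^*+\sum_{j\text{ even}}z_j,\qquad\int L^*[y]<m^*+\sum_{j\text{ odd}}z_j.$$

Since $m^*$ is the minimum, some $z_i$ is positive. Let $i$ be the least such index, and use the inequality in which $z_i$ does not occur. By (7.1),

$$\int L^*[y]<m^*+\sum_{j>i}6R\,|\Theta_j|\le m^*+\varepsilon_{K_i+2W}.$$

Then (7.7) gives $z_i=0$, a contradiction.

**THEOREM 7.3** (Singularities invisible to weighted sums). *Let $0<\epsilon<1$ and let $C\subset\mathbb R^2$ be compact. There are regular integrands $g_1,g_2,g_3$, with $|g_j-u^2|\le\epsilon$ and $|\partial_u^2g_j-2|\le\epsilon$, such that:*

(i) *every minimizer of every weighted sum, with any end points, is smooth;*

(ii) *for every $P\in\mathbb R^2$, some Pareto minimum passes through $P$ at an interior time, with derivative $+\infty$ there;*

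(iii) *the Pareto minima in* (ii) *can be taken with the same end points for all $P\in C$.*

**PROOF.** Take $J=[\frac19,\frac29]$ and

$$g_1=L_{1,-1},\qquad g_2=L_{0,2},\qquad g_3=L_{0,-1}.$$

For $\lambda\in\Sigma$ we have $\sum\lambda_jg_j=L_{a,b}$, with $a=\lambda_1$ and $b=3\lambda_2-1$. So (i) is Lemma 7.1.

For $a\in J$, the integrands $L_{a,0}$ and $L_{a,1}$ correspond to the strictly positive weights $(a,\frac13,\frac23-a)$ and $(a,\frac23,\frac13-a)$. A trajectory dominating the trajectory $\gamma$ of Lemma 7.2 would therefore satisfy (7.6). Hence $\gamma$ is a Pareto minimum.

It passes through $P$, and its mean slopes tend to $+\infty$ on intervals shrinking to $t_P$. By Theorem 3.2, $\gamma'(t_P)=+\infty$. For $P\in C$ all chains begin with the gate of level $0$, which gives (iii). The stated bounds follow from (7.2) and (6.1).

**REMARK 7.1.** By Theorem 3.2, the trajectory $\gamma$ minimizes a weighted sum near almost every time. By (i), it minimizes no weighted sum on any interval containing $t_P$, however short. The discrepancy between Pareto points and weighted sums noted in [5] can thus persist at all scales.

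We finally pass to the setting of [5]. For a cone $\Lambda$ in a Banach space $Z$ and a $Z$-valued integral $I$, a trajectory $x$ is a *$\Lambda$-Pareto minimum* if no $y$ satisfies $I[x]-I[y]\in\Lambda\setminus\{0\}$.

**THEOREM 7.4.** *Let $\Lambda$ be a closed pointed convex cone in a Banach space $Z$, whose span has dimension at least three. There are a three-dimensional subspace $Z_0$ and a smooth $g:\mathbb R^3\to Z_0$ with these properties.*

(i) *If $\lambda\in Z^*$ is nonnegative on $\Lambda$ and does not vanish identically on $Z_0$, then $\lambda g$ is a regular integrand all of whose minimizers are smooth.*

(ii) *Every point of the plane is a singular point of a $\Lambda$-Pareto minimum of $\int g$.*

**PROOF.** Let $Z_0$ be spanned by three independent elements of $\Lambda$. The functionals on $Z_0$ which are nonnegative on $\Lambda\cap Z_0$ form a cone with a compact convex base $\Sigma_0$ of dimension two. Relative interior points of $\Sigma_0$ are strictly positive on $(\Lambda\cap Z_0)\setminus\{0\}$.

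Choose an affine function $b$ with range $[-1,2]$ on $\Sigma_0$, and choose relative interior points at which $b=0$ and $b=1$. Choose a nonconstant affine function $a:\Sigma_0\to[0,1]$ taking the same value at these two points. Then $(a,b)$ are affine coordinates, and for some nondegenerate closed interval $J$ the set $J\times\{0,1\}$ lies in the relative interior of $\Sigma_0$.

Carry out the construction with this $J$, and define $g$ by $\lambda g=L_{a(\lambda),b(\lambda)}$ for $\lambda\in\Sigma_0$. Lemma 7.1 gives (i). Lemma 7.2 and strict positivity show that $\gamma$ is a $\Lambda$-Pareto minimum.

Since $L^*\le L_a$ and $\gamma$ receives no bonus, $\gamma$ also minimizes $\int L_a$. Lemma 5.3 and Tonelli's theorem give $\gamma'(t_P)=+\infty$. This proves (ii).

**REMARK 7.2.** If $\Lambda$ has the angle property of [5], then (i) applies to every functional given by that property. So every solution obtained by the scalarization of [5] is smooth in this example. We do not know whether Theorem 7.3 remains true with two functionals.
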